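# DOWNLINK DUALITY WITH PER-ANTENNA PEAK POWER CONSTRAINTS: LARGE-SYSTEM WEIGHTED SUM CAPACITY ABOVE AN SINR THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a multiuser downlink in which every antenna obeys a power limit in every symbol, rather than on average. The numbers of antennas and users grow in proportion, with finitely many classes of each. The channel has independent Rayleigh fading from symbol to symbol, known in advance to the transmitter and unknown to the users. We show that a finite set of equations, describing a dual uplink *whose noise changes with the decoding stage*, gives an achievable weighted sum rate. The main result is a matching converse. It holds for arbitrary weights when every user has a linear MMSE SINR of at least 4 (about 6 dB) in the dual uplink, and for equal weights at every SNR and load. This determines the corresponding supporting hyperplanes of the capacity region, to first order in the number of antennas. For a single array we give an explicit sufficient condition for the SINR threshold, and a closed form for the sum capacity with identical users.

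## 1. INTRODUCTION

Each antenna of a base-station is driven by its own amplifier. Yu and Lan [1], [2] modelled this by an average power constraint on each antenna. They showed that the resulting downlink is dual to an uplink with an uncertain diagonal noise. Together with the optimality of dirty-paper coding [3], this gives the capacity region.

An amplifier, however, saturates on the instantaneous signal. A peak constraint excludes Gaussian inputs and cannot be expressed through a covariance matrix, so neither the Lagrangian argument of [1] nor the converse of [3] settles the problem. Even the scalar peak-limited channel has no known closed-form capacity [4]. For single-user vector channels there are upper and lower bounds [5], [6]. For large downlinks, particular precoders have been analyzed under constant-envelope and peak constraints [7]–[9]. We know of no published converse that matches an achievable rate at finite SNR when the number of users is proportional to the number of antennas.

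This paper proves such a converse for weighted sum rates, with unequal path losses and amplifier ratings. The result is asymptotic and assumes that only the transmitter knows the fading. For unequal weights it also needs a condition such as the SINR threshold above. The answer keeps the uplink powers and successive decoding of [2]. The single noise variance of each antenna is replaced by one variance for each decoding stage, computed from a one-antenna recursion.

The coding scheme is that of Marton [10] and Gelfand and Pinsker [11]. We evaluate it by adding one antenna at a time, as in the cavity method [13]. The converse adapts Mourrat's contact-point argument for bipartite spin glasses [14] and uses Panchenko's results on overlaps [15]–[17]. No replica calculation is assumed.

## 2. DUALITY WITH PER-ANTENNA PEAK CONSTRAINTS

Consider the complex downlink with $N$ antennas and $K$ single-antenna users,

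$$\mathbf y=H\mathbf x+\mathbf z. \tag{1}$$

Antenna class $j$ has $\rho_jN$ members, each satisfying $|x_i|^2\le P_j$ in every symbol. User class $k$ has $K_k=\alpha_kN$ members, each with independent noise $\mathcal{CN}(0,\sigma_k^2)$. The entries of $H$ are independent, with law $\mathcal{CN}(0,g_{kj}/N)$ between classes $k$ and $j$. There are finitely many classes, and all these constants are positive and fixed. The matrix is drawn afresh for each symbol. The encoder knows the whole sequence of matrices, and the decoders know only its law.

Let the distinct rate weights be $\mu_1>\dots>\mu_L>0$, and put $\Delta_l=\mu_l-\mu_{l+1}$ with $\mu_{L+1}=0$. Class $k$ has weight $\mu_{l(k)}$, and we call $l(k)$ its level. Let $C_N$ be the supremum of the weighted sum of all users' rates, in nats. We write $\partial,\bar\partial$ for Wirtinger derivatives and $C$ for constants independent of $N$ and of the code.

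An antenna with limit $P$ is described by the following recursion. For $0=\theta_0\le\theta_1\le\dots\le\theta_L$, let

$$\Phi_L(z)=\max_{|x|^2\le P}\{2\operatorname{Re}(\bar zx)-\theta_L|x|^2\},\qquad 
\Phi_{l-1}(z)=\mu_l\log\mathbb E\,e^{\Phi_l(z+\eta_l)/\mu_l}, \tag{2}$$

where $\eta_l\sim\mathcal{CN}(0,\mu_l(\theta_l-\theta_{l-1}))$. Put $\psi(\theta)=\Phi_0(0)$ and $b_l(\theta)=\Delta_l^{-1}\partial\psi/\partial\theta_l$. For $P=P_j$ we write $\psi_j$ and $b_{jl}$.

A user of class $k$ is described by

$$c_k(\chi_k)=\max_{\lambda\ge0}\Big\{\sum_{l\ge l(k)}\Delta_l\log(1+\lambda\chi_{kl})-\sigma_k^2\lambda\Big\}, \tag{3}$$

where $\chi_{kl}\ge0$ is nonincreasing in $l$. Let $\lambda_k$ be the maximizer. Put $w_{kl}=\lambda_k/(1+\lambda_k\chi_{kl})$ for $l\ge l(k)$, and $w_{kl}=0$ otherwise. Then $\partial c_k/\partial\chi_{kl}=\Delta_lw_{kl}$. The first-order condition in (3) shows that $\lambda_k$ and $w_{kl}$ are bounded Lipschitz functions of $\chi_k$.

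The two sides are coupled by

$$\theta_{jl}=\sum_k\alpha_kg_{kj}w_{kl}(\chi_k),\qquad \chi_{kl}=\sum_j\rho_jg_{kj}b_{jl}(\theta_j). \tag{4}$$

The value of a solution is

$$G=\sum_j\rho_j\psi_j(\theta_j)+\sum_k\alpha_kc_k(\chi_k)-\sum_{k,l}\alpha_k\Delta_lw_{kl}\chi_{kl}. \tag{5}$$

By (4), the last sum also equals $\sum_{j,l}\rho_j\Delta_lb_{jl}\theta_{jl}$.

**Theorem 1.** *For the channel above, (4) has a solution with all $\theta_{jL}>0$. Every such solution satisfies $\liminf C_N/N\ge G$. Moreover,*

$$\lim_{N\to\infty}C_N/N=G$$

*under either of the following conditions:*

*(a) $\lambda_k\chi_{kL}\ge4$ for every class $k$;*

*(b) every $\psi_j$ lies below its tangent plane at $\theta_j$.*

*Condition (b) always holds when all weights are equal.*

*Proof:* Four lemmas are proved in the appendix. We also use two consequences of Jensen's inequality. First, in a recursion such as (2), adding $W$ to the innermost function raises the outcome by at least $\mu_1\log\mathbb Ee^{W/\mu_1}$. Here the expectation is under the law tilted at each step by the integrand. Second, if $\log\mathbb Ee^{\pm t(O-o)-t^2V}\le r$ for both signs, with $t>0$, then

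$$\mathbb E|O-o|\le (r+\log2)/t+t\,\mathbb EV. \tag{6}$$

**Existence.** Compose the maps in (4) and truncate each new $\chi_{kl}$ at $M$. By Lemma 1, $b_{jl}$ is continuous, is nonincreasing in $l$, and tends to infinity as $\theta_j\to0$. Brouwer's theorem therefore gives a fixed point. If some $\chi_{kl}=M$, then $w_{kL}\ge1/(CM)$ for large $M$, so all $\theta_{jL}\ge1/(CM)$. Lemma 1 then gives $b_{jl}\le C\sqrt M$, a contradiction. Thus the truncation is inactive. From now on, stars mark a fixed solution.

**Achievability.** Discard classes with $\lambda_k^*=0$, and delete levels at which $\theta^*$ does not increase. This changes neither (4) nor $G$. By Lemma 1, the remaining $b^*_{jl}$ are positive and strictly decreasing in $l$.

Using only the first $n$ antennas, define

$$D_L(y)=\min_{\mathbf x}\sum_k\frac{\|(y-H\mathbf x)_k\|^2}{1/\lambda_k^*+\chi_{kL}},\qquad
D_{l-1}(y')=-\mu_l\log\int\mathbb E\,e^{-D_l(y'+\xi_l,u)/\mu_l}\,du. \tag{7}$$

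The minimum is over admissible inputs, and $(\cdot)_k$ is the block of class $k$. The vector $u$ collects the users of level $l$, and $y'$ those of earlier levels. The entries of $\xi_l$ are independent $\mathcal{CN}(0,\mu_l(\chi_{k,l-1}-\chi_{kl}))$. Let $f_n(\chi)=-\mathbb ED_0$.

For $\chi=0$, draw $U\in\mathbb C^K$ level by level from the normalized integrands in (7), and transmit the minimizing $\mathbf x$. Successive binning [10]–[12] gives user $m$ a rate of at least $h(U_m|H,U^{m-1})-h(U_m|Y_m)$. For a user with parameters $\mu,\lambda,\sigma^2$,

$$\mu\,h(U_m|Y_m)\le\mu\log(\pi\mu/\lambda)+\lambda\big(\mathbb E|U_m-(H\mathbf x)_m|^2+\sigma^2\big).$$

Summing and using the chain rule, we obtain

$$C_N\ge f_n(0)-\Lambda,\qquad \Lambda=\sum_kK_k\big[\mu_{l(k)}\log(\pi\mu_{l(k)}/\lambda_k^*)+\sigma_k^2\lambda_k^*\big]. \tag{8}$$

With no antennas, the integrals in (7) are Gaussian and give $f_0(\chi^*)-\Lambda=\sum_kK_kc_k(\chi_k^*)$.

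We now exchange $\chi$ for antennas. Set

$$w^n_{kl}(\chi)=\frac1{K_k\Delta_l}\frac{\partial f_n}{\partial\chi_{kl}},\qquad \theta^n_{jl}(\chi)=\sum_k\alpha_kg_{kj}w^n_{kl}(\chi).$$

Start at $\chi^0=\chi^*$, where $w^0=w^*$. If antenna $n+1$ has class $j$, write $\vartheta=\theta_j^n(\chi^n)$ and set $\chi^{n+1}_{kl}=\chi^n_{kl}-g_{kj}b_{jl}(\vartheta)/N$. Stop at $n=\lfloor(1-\epsilon)N\rfloor$.

If $\vartheta$ were always $\theta_j^*$, the path would lie in the interior of a fixed compact set on which Lemma 2 applies. Suppose the actual path and $\vartheta$ have stayed near these nominal values up to step $n$. For a small displacement $e$, Lemma 2 gives

$$f_{n+1}(\chi^{n+1}+e)-f_n(\chi^n+e)=\psi_j(\vartheta)-\vartheta\cdot\nabla\psi_j(\vartheta)+O(|e|\varpi(|e|))+o(1), \tag{9}$$

where $\varpi(t)\to0$ as $t\to0$, because $\nabla\psi_j$ is continuous. Sum (9) over the steps so far and subtract the same sum at $e=0$. Since $w^n$ is uniformly Lipschitz,

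$$|w^n(\chi^n)-w^*|\le C\big(|e|+\varpi(|e|)+o(1)/|e|\big).$$

Letting $|e|\to0$ slowly makes this $o(1)$, uniformly in $n$. By induction, the path stays within $o(1)$ of the nominal one until it stops.

The sum of (9) at $e=0$ now gives $f_n(\chi^n)-\Lambda=NG+O(\epsilon N)+o(N)$. Finally, $\chi^n=O(\epsilon)+o(1)$ and $0\le w^n_{kl}\le\lambda_k^*$. Hence (8) proves achievability as $\epsilon\to0$.

**Converse, step 1: tangent bounds.** Under (a), $c_k$ lies below its tangent plane at $\chi_k^*$. To see this, put $y_l=\lambda_k^*\chi_{kl}^*\ge4$. Then $\sigma_k^2\lambda_k^*=\sum_l\Delta_ly_l/(1+y_l)$. Writing $\lambda=r\lambda_k^*$ and $\chi_{kl}=r_l\chi_{kl}^*$, it suffices to show

$$\log\frac{1+y_lrr_l}{1+y_l}\le\frac{y_l}{1+y_l}(r+r_l-2).$$

The worst case has $r=r_l$. The difference of the two sides then has critical points only at $r=1/y_l$ and $r=1$, so it is largest at $r=0$ or $r=1$. At $r=0$ the inequality holds because $\log(1+y)\ge2y/(1+y)$ for $y\ge4$.

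For $L=1$ and $\mu_1=1$, integrating in polar coordinates gives

$$\psi(\theta)=\log\big(1+\sqrt{\pi P\theta}+P\theta\big), \tag{10}$$

the logarithm of the Wills functional of a disc [20]. This is concave and increasing in $\sqrt\theta$, hence concave in $\theta$. Thus (b) holds.

**Step 2: reduction to one symbol.** Write $\mathsf K(S|V)$ for the mean divergence of the conditional law of $S$ from a reference law. For a product reference law,

$$I(U;Y^n)-\mathsf K(S^n|U)\le\sum_t\big[I(V_t;Y_t)-\mathsf K(S_t|V_t)\big],\qquad V_t=(U,Y^{t-1},S_{t+1}^n). \tag{11}$$

This follows, as in [11], by telescoping $I(U,S_{t+1}^n;Y^t)-\mathsf K(S^t|U,S_{t+1}^n)$.

Apply Fano's inequality and (11), with $S=H$, to the users of levels at most $l$. It remains to bound

$$\mathcal R=\sum_l\Delta_l\big[I(U_l;Y_{\le l})-I(U_l;H)\big] \tag{12}$$

for one channel use. Here $U_{l-1}$ is a function of $U_l$, and the noise is independent of $(U_L,H,X)$. By quantization, we may take the $U_l$ finite, with joint law $\pi$. The functions

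$$\ell_l(u,y)=\log\Big(\tfrac12+\tfrac12\,\mathbb P(U_l=u\,|\,Y_{\le l}=y_{\le l})/\pi(u)\Big)$$

are bounded. They satisfy $\sum_u\pi(u)e^{\ell_l(u,y)}=1$ and $\mathbb E\ell_l\ge I(U_l;Y_{\le l})-\log2$.

**Step 3: interpolation.** Choose, in this order, $\epsilon$ small, $\beta$ large, $\delta$ small and $N$ large. Put $\beta_l=1/\mu_l$ and $\beta_{L+1}=\beta$.

Round each input coordinate to an $\epsilon$-net of its disc. Take $\beta$ so large that the product net has at most $e^{\epsilon\beta N}$ points and $\log(1+1/\epsilon)\le\epsilon\beta$. Let $R_j(x,x')=N^{-1}\sum_{i\in j}x_i\bar x_i'$. Partition the net into a number of cells independent of $N$, on each of which every $R_j(x,x)$ varies by at most $\delta$. Fix a cell $\mathcal S$.

Let $\xi_1,\dots,\xi_{L+1}\in\mathbb C^K$ have independent entries $\mathcal{CN}(0,a_{kl}/\beta_l)$, with parameters $a_{kl}>0$. Put $\chi_{kl}=\sum_{n>l}a_{kn}$ and $v_k=(\xi_{L+1})_k/a_{k,L+1}$. Give each antenna independent variables $\eta_{li}$ as in (2), with parameters $\theta_{jl}$. Define

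$$\varphi_u(y)=\sum_l\Delta_l\,\mathbb E\,\ell_l(u_l,y+Z'),$$

where $Z'$ has the reduced variances $\sigma_k^2-\epsilon\sum_{l\le L+1}\beta_l^{-1}$. For $\tau\in[0,1]$, set

$$\Psi_{L+1}=\varphi_u\Big(\sqrt\tau Hx+\sum_l\xi_l\Big)+\sum_i\Big[2\operatorname{Re}\sum_l\bar\eta_{li}x_i-\theta_{j(i)L}|x_i|^2\Big]+\frac{p(x,v)}\beta,$$

$$\Psi_{l-1}=\beta_l^{-1}\log\mathbb E_l\,e^{\beta_l\Psi_l},\qquad F(\tau,\theta,a)=\mathbb E_p\Psi_0.$$

The operator $\mathbb E_{L+1}$ sums over $x\in\mathcal S$ and averages over $\xi_{L+1}$. For $l\le L$, $\mathbb E_l$ averages over $\xi_l$, $\eta_l$ and $u_l\sim\pi(\cdot|u_{l-1})$. The matrix $H$ is averaged in $\mathbb E_1$.

The random function $p$ is that of Lemma 4. Its arguments are the class blocks $s$ of $x$ and $v$, each mapped to the unit vector $(s,\sqrt N)/\sqrt{\|s\|^2+N}$. It changes $\Psi_0$ by $O(\sqrt N)$ in mean, uniformly in the parameters.

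Both endpoints are controlled by the Gibbs variational formula

$$\Psi_0=\sup\Big\{\mathbb E\Psi_L-\sum_l\Delta_l\,\mathsf K(\text{variables of levels}\le l)\Big\}, \tag{13}$$

where the supremum is over joint laws.

At $\tau=1$, $\theta=0$ and $a\equiv\epsilon$, insert the law of $(U_L,H)$ from (12), conditioned on the cell of the rounded input $\hat X$. Leave $\xi_1,\dots,\xi_L$ at their reference laws, and shift $\xi_{L+1}$ by $H(X-\hat X)$. The shift costs $\mathbb E\|H(X-\hat X)\|^2/\epsilon\le C\epsilon N$, and the $\xi_l$ restore the missing noise. Conditioning costs $O(1)$ on average. So for some cell,

$$\mathcal R\le F(1,0,\epsilon)+C\epsilon N. \tag{14}$$

At $\tau=0$, the recursion without $p$ splits into an antenna part and a user part. The antenna part is at most $N\sum_j\rho_j\psi_j(\theta_j)+\epsilon N$.

In the user part, replace the average over $\xi_{L+1}$ by a supremum with penalty $\sum_k\|(\xi_{L+1})_k\|^2/((1+\epsilon)a_{k,L+1})$. This costs at most $K\beta^{-1}\log(1+1/\epsilon)$. Under any law in (13), $\mathbb E\ell_l\le I(U_l;Y_{\le l})+\mathsf K(U_l)$. Apply (11) across users, with state $(\xi_1,\dots,\xi_l)$. The resulting auxiliaries are nested in $l$, and users of later levels contribute nonpositive terms. Lemma 3 therefore gives

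$$F(0,\theta,a)\le N\sum_j\rho_j\psi_j(\theta_j)+N\sum_k\alpha_kc_k(\chi_k)+C\epsilon N. \tag{15}$$

**Step 4: a barrier.** Let $T\psi_j$ and $Tc_k$ denote the tangent planes at the starred solution. In case (a), let $\theta^+$ be $\theta^*$ with $C_0\epsilon$ added to each $\theta_{jL}^*$. Restrict $\theta$ to the path $(1-\tau)\theta^+$, and put

$$B_0=\sum_j\rho_j\psi_j(\theta_j^+)+\sum_k\alpha_kTc_k(\chi_k).$$

In case (b), leave $\theta$ free and put

$$B_0=\sum_j\rho_jT\psi_j(\theta_j)+\sum_k\alpha_kc_k(\chi_k+\tau\chi_k^*).$$

In both cases let

$$B=NB_0+\sum_{k,l}K_k(\epsilon a_{kl}+\epsilon^2/a_{kl})+C_1\epsilon N(1+\tau).$$

The constants $C_0$ and $C_1$ are chosen large, in that order, independently of $\epsilon$. At the point in (14), $B=NG+O(\epsilon N)$. It thus suffices to prove $F\le B$.

Suppose otherwise. For fixed $N$, $F$ is bounded above, since $\varphi$ is bounded and the antenna terms contribute at most $\mu_1\log|\mathcal S|$. Hence $F-B$ attains a positive maximum, and (15) shows that $\tau>0$ there. We work at this point and show that $F-B$ is strictly decreasing in $\tau$, which is a contradiction.

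Write $\langle\cdot\rangle$ for the average under the tilted law. Write $\langle\cdot\rangle_l$ for the average over two copies that share the levels up to $l$ and are conditionally independent afterwards. Both include the Gaussian variables in $p$ and are conditional on its uniform coefficients $\omega$.

Put $O_{kl}=\|(\xi_l)_k\|^2/a_{kl}^2$. Differentiating the Gaussian density gives

$$\partial_{a_{kl}}B=\partial_{a_{kl}}F=\mathbb E\langle O_{kl}\rangle-\frac{K_k/\beta_l+O(\sqrt N)}{a_{kl}}.$$

It follows that $a_{kl}\ge\epsilon^2/C$ and $\mathbb E\langle O_{kl}\rangle\le C_\epsilon N$.

Now change $a_{kl}$ by $\pm t$, with $t=N^{-1/4}$. Apart from normalization and $p$, this adds at least $\pm tO_{kl}-C_\epsilon t^2O_{kl}$ to $\Psi_{L+1}$. By maximality, $F$ increases by at most $\pm t\,\partial_{a_{kl}}B+C_\epsilon t^2N$. So (6) gives

$$\mathbb E\big\langle|O_{kl}-\mathbb E\langle O_{kl}\rangle|\big\rangle=o(N). \tag{16}$$

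**Step 5: the derivative.** Suppose the covariance of a Gaussian field $s(x)$, averaged at level $l$, grows at rate $\Sigma(x,x')$. Gaussian integration by parts shows that $\Psi_0$ grows at rate

$$\big\langle\Sigma(x,x)(\partial\bar\partial\Psi+\beta|\partial\Psi|^2)\big\rangle-\sum_{n=l}^L(\beta_{n+1}-\beta_n)\big\langle\Sigma(x,x')\,\partial\Psi\,\bar\partial\Psi'\big\rangle_n, \tag{17}$$

where $\Psi$ is the innermost function and derivatives are in $s(x)$.

For fields added to the received signal, take the argument $y$ of $\varphi_u$ as the integration variable. Then $\Psi$ includes $-\|(y-s)_k\|^2/a_{k,L+1}$, and $\bar\partial\Psi=v$ apart from derivatives of $p$. By Lemma 4, those derivatives contribute $O(\sqrt N)$ in total.

Put $Q_k=v_k^Hv_k'/N$ and

$$\Gamma_{kl}=\big\langle\beta\|v_k\|^2-K_k/a_{k,L+1}\big\rangle-N\sum_{n=l}^L(\beta_{n+1}-\beta_n)\langle Q_k\rangle_n.$$

By (17), or by direct differentiation when $l=L+1$, $\Gamma_{kl}/\beta_l$ is the derivative of $\mathbb E[\Psi_0|\omega]$ in $a_{kl}$, up to $o(N)$. By (16), up to an error $o(N)$ in mean,

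$$\Gamma_{kl}\le K_k\beta_l\Big(\sum_{n<l}\Delta_n\hat w_{kn}+\epsilon\Big). \tag{18}$$

Here $\hat w=w^*$ in case (a), and $\hat w_k=w_k(\chi_k+\tau\chi_k^*)$ in case (b).

The derivative in $\tau$ is (17) with $l=1$ and $\Sigma=\sum_jg_{kj}R_j$, summed over users. It contains the terms $-\langle Q_kR_j\rangle_l$. We claim that

$$\mathbb E\operatorname{Re}\langle Q_kR_j\rangle_l\ge\mathbb E\big[\langle Q_k\rangle_l\langle R_j\rangle_l\big]-C_{\epsilon,\beta}\,\delta-o(1). \tag{19}$$

To prove this, represent the recursion by a Ruelle cascade with parameters $\beta_1/\beta<\dots<\beta_L/\beta$. We use three standard facts [18, Ch. 14]. Two samples from the resulting Gibbs measure share exactly $l$ levels with probability $(\beta_{l+1}-\beta_l)/\beta$. Given this event, their law is $\langle\cdot\rangle_l$. For fixed $p$, the logarithm of the partition function has a variance depending only on the cascade parameters.

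Lemma 4 therefore applies. By (16) and the choice of $\mathcal S$, $\operatorname{Re}Q_k$ and $\operatorname{Re}R_j$ are increasing affine functions of the unit-vector overlaps, up to $O(\delta)+o(1)$ in mean. Part (ii) of the lemma bounds their covariance from below, and part (i) bounds $\operatorname{Im}R_j$. This proves (19).

Let $r_{j0}=0$, $r_{jl}=\langle R_j\rangle_l$ and $r_{j,L+1}=\langle R_j(x,x)\rangle$. This sequence is nondecreasing by Jensen's inequality. For small $\delta$, (17), (19) and summation by parts give

$$\partial_\tau F\le\mathbb E\sum_{k,j}g_{kj}\sum_{l=1}^{L+1}\Gamma_{kl}(r_{jl}-r_{j,l-1})+\epsilon N.$$

Put $d_{jl}=\mathbb E\sum_{n>l}\beta_n(r_{jn}-r_{j,n-1})\ge0$. Applying (17) to the antenna fields, and including the term $-\theta_{jL}|x_i|^2$, gives

$$\partial_{\theta_{jl}}F=N\big(\Delta_l-\beta^{-1}1_{l=L}\big)d_{jl}.$$

Insert (18), and let $\hat\theta_{jl}=\sum_k\alpha_kg_{kj}\hat w_{kl}$. Since $\beta^{-1}\le\epsilon$,

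$$\begin{aligned}\partial_\tau F&\le N\sum_j\Big[\sum_l\Delta_l\hat\theta_{jl}d_{jl}+C\epsilon(d_{jL}+1)\Big]\\
&\le\sum_j\Big[\sum_l\hat\theta_{jl}\,\partial_{\theta_{jl}}F+C_0\epsilon\,\partial_{\theta_{jL}}F\Big]+C\epsilon N.\end{aligned} \tag{20}$$

In case (a), the last sum is cancelled exactly by the motion of $\theta=(1-\tau)\theta^+$.

In case (b), that sum is a derivative in an admissible direction, so it is at most the same derivative of $B$. By (4), the latter is

$$N\sum_{j,l}\rho_j\Delta_lb_{jl}^*\hat\theta_{jl}+O(\epsilon N)=N\,\partial_\tau B_0+O(\epsilon N).$$

In both cases, $d(F-B)/d\tau\le(C-C_1)\epsilon N<0$. This contradiction proves $F\le B$. Letting $\epsilon\to0$ in (14) completes the proof. $\square$

The solution has a direct uplink interpretation. Define $q_{jl}=1/b_{jl}-\theta_{jl}$. For each $l$, (4) is then the large-system equation [21] of an uplink with powers $\lambda_k$ and diagonal noise $q_{jl}$, in which only levels up to $l$ remain undecoded. In that uplink, $\lambda_k\chi_{kl}$ is the linear MMSE SINR. Condition (a) concerns this SINR before any user is cancelled.

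If the disc in (2) is replaced by the Lagrangian penalty $q_j|x|^2$, then $\psi_j=\sum_l\Delta_l\log(1+\theta_{jl}/q_j)$ and $q_{jl}=q_j$. This is the uncertain noise of [1], [2]. Under a peak constraint, Lemma 1 shows that $q_{jl}$ is positive and nondecreasing in $l$. Thus the dual noise can fall as users are cancelled.

## 3. CAPACITY COMPUTATION VIA DUALITY

For one array of identical amplifiers, condition (a) can be checked without solving (4). Normalize $g_{k1}=1$ by absorbing path losses into $\sigma_k^2$, and let $\alpha=K/N$.

**Corollary 1.** *With one antenna class and $\alpha<1/2$, we have $C_N/N\to G$ for every weight vector satisfying*

$$\frac{\mu_{l(k)}}{\mu_1}\cdot\frac P{\sigma_k^2}\ge\frac{5\pi\alpha}{(1-2\alpha)^2}\qquad\text{for all }k. \tag{21}$$

*Proof:* Here $\chi_{kl}=b_l$, and (4) gives $\theta_L\le\alpha/b_L$. The last bound of Lemma 1 then yields $b_L\ge P(1-2\alpha)^2/(\pi\alpha\mu_1)$. Optimality in (3) gives $\sigma_k^2\ge\mu_{l(k)}b_L/(1+\lambda_kb_L)$. Hence $1+\lambda_kb_L\ge5$. $\square$

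For example, with ten antennas per user and $P/\sigma_k^2\ge20$ dB, this covers all weights whose ratios are at most 40.

**Corollary 2.** *With one antenna class, one user class and $\mu_1=1$, the sum capacity satisfies, at every SNR and load,*

$$\lim_{N\to\infty}\frac{C_N}N=\log(1+\sqrt\pi s+s^2)-2\nu-\alpha\log(1-\nu/\alpha), \tag{22}$$

*where $s>0$ is the unique solution of*

$$\frac\nu\alpha+\frac{\sigma^2s^2}{P\nu}=1,\qquad \nu=\frac{\sqrt\pi s/2+s^2}{1+\sqrt\pi s+s^2}.$$

*Proof:* In (10), put $s^2=P\theta$, so that $\nu=\theta b$. Equations (3) and (4) give $1-\nu/\alpha=1/(1+\lambda b)=\sigma^2/b$. Substitute into (5). Uniqueness holds because $\nu$ and $s^2/\nu=P/b$ both increase with $s$. $\square$

For $\alpha=1/2$ and $P/\sigma^2=10$ dB, we find $s\approx0.770$ and a capacity of about 3.50 bits per user.

## 4. CONCLUSION

Uplink-downlink duality extends to peak-limited antennas in large Rayleigh downlinks with transmitter-only channel knowledge. The dual noise then depends on the decoding stage. The dual gives the weighted sum capacity when all dual linear SINRs are at least 4, and it gives the sum capacity with no SINR condition.

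We have not determined the entire capacity region. For unequal weights below the threshold, $G$ is achievable, but we prove optimality only under (b). Concavity of the one-antenna function $\psi$ for $L\ge2$ would close this gap. The converse also does not cover users who know $H$, or a channel that stays fixed throughout a codeword.

## 5. APPENDIX

**Lemma 1.** *For $\theta_L>0$, $\psi$ is continuously differentiable. The numbers $b_l$ are positive, and $1/b_l-\theta_l$ is positive and nondecreasing in $l$. Moreover,*

$$b_1\le C(1+\theta_L^{-1/2}),\qquad 1/b_L\le2\theta_L+\sqrt{\pi\mu_1\theta_L/P}.$$

*Proof:* Let $\mu(t)=\mu_l$ on $(\theta_{l-1},\theta_l)$. The recursion (2) solves $\partial_t\Phi+\mu\,\partial\bar\partial\Phi+|\bar\partial\Phi|^2=0$. Its tilted law is that of

$$dz=x\,dt+\sqrt\mu\,dW,\qquad x=\bar\partial\Phi(t,z),\qquad z_0=0,$$

where $W$ is a standard complex Brownian motion and $|x|^2\le P$. Put $b(t)=\mathbb E\,\partial\bar\partial\Phi(t,z_t)$. By Itô's formula, $x$ is a martingale and

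$$-\mu b'=\frac d{dt}\mathbb E|x|^2=\mu\,\mathbb E\big(|\partial x|^2+|\bar\partial x|^2\big)\ge\mu b^2. \tag{23}$$

The derivative of $\psi$ in the increment $\theta_l-\theta_{l-1}$ is

$$\mu_lb(\theta_l)+\mathbb E|x_{\theta_l}|^2-\mathbb E|x_{\theta_L}|^2=\sum_{n\ge l}\Delta_nb(\theta_n).$$

Thus $b_l=b(\theta_l)$. Inequality (23) gives $(1/b)'\ge1$, $\mu_L\theta_Lb_L^2\le P$ and $b_1-b_L\le P/\mu_L$.

Next, $\partial\bar\partial\Phi_L$ equals $1/\theta_L$ for $|z|<\theta_L\sqrt P$ and $\sqrt P/(2|z|)$ outside. This is bounded and almost everywhere continuous, so $b_L$ is continuous in $\theta$. By (23), so are the other $b_l$.

Finally, $|z_{\theta_L}|\le\theta_L\sqrt P+|\int\sqrt\mu\,dW|$. The last term has mean at most $\sqrt{\pi\mu_1\theta_L}/2$. Jensen's inequality gives the bound on $1/b_L$. $\square$

**Lemma 2.** *In (7), $0\le w_{kl}^n\le\lambda_k^*$. Let $\chi$ range over a compact set on which all $\chi_{k,l-1}-\chi_{kl}$ and $\chi_{kL}$ are positive. Then $w^n$ is Lipschitz, uniformly in $n$ and $N$. If antenna $n+1$ has class $j$, then, uniformly,*

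$$f_{n+1}(\chi)-f_n(\chi)=\psi_j(\theta_j^n(\chi))+o(1).$$

*Proof:* By Prékopa's theorem, marginals of log-concave functions are log-concave. Hence all $D_l$ are convex. Their Hessians are at most that of $\sum_k\lambda_k^*\|y_k\|^2$.

Apart from Gaussian normalizing factors, $f_n$ is concave in the parameters $1/\lambda_k^*+\chi_{kL}$ and $\chi_{k,l-1}-\chi_{kl}$, again by Prékopa's theorem. It is also convex in their reciprocals. Together with the gradient bound below, this gives the Lipschitz claim.

The integrands in (7) define a Markov chain $y_1,\dots,y_L$. Let $\mathbb E_l$ average over $y_l$ given $y_{l-1}$. Regard $D_l$ as constant in the coordinates of later levels, and put $v_l=\bar\partial D_l(y_l)$. For every $e\in\mathbb C^K$, translation gives

$$\mathbb E_l\,e^{[D_l(y_l)-D_l(y_l-e)]/\mu_l}=e^{[D_{l-1}(y_{l-1})-D_{l-1}(y_{l-1}-e)]/\mu_l}. \tag{24}$$

By the Hessian bounds, $v_l$ is a martingale with

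$$\mathbb E_l\exp\operatorname{Re}\,e^H(v_l-v_{l-1})\le\exp(C\|e\|^2). \tag{25}$$

The second derivative of (24) shows that its increment in coordinate $m$ has variance $\mu_l\,\mathbb E\,\partial_m\bar\partial_m(D_l-D_{l-1})$. Differentiating (7) by the heat equation and using this identity gives $w_{kl}^n=\mathbb E\,\partial_m\bar\partial_mD_l\in[0,\lambda_k^*]$, for $m$ in class $k$.

Let $h$ be the new column and $\Sigma$ its diagonal covariance, whose entries are $O(1/N)$. Put $Q_l=v_l^H\Sigma v_l$ and $\kappa_l=\theta_{jl}^n-\theta_{j,l-1}^n$. Then $\mathbb E(Q_l-Q_{l-1})=\mu_l\kappa_l$.

*The linear term.* Let $D_l^*$ be the convex conjugate for the pairing $2\operatorname{Re}v^Hy$. It is strongly convex. For $|t|\le N^{3/4}$, replace $D_l$ by

$$D_l^t(y)=\sup_v\{2\operatorname{Re}v^Hy-D_l^*(v)-t\,v^H\Sigma v\}\le D_l(y)-tQ_l+Ct^2Q_l/N.$$

This is jointly convex in $(y,t)$, so the resulting $-D_0$ is concave in $t$. By (25) for the modified chain, its squared gradient in $H$ is $O(N^2)$. The Gaussian Poincaré inequality bounds its variance by $CN$. Thus (6), with $t=N^{3/4}$, gives $\mathbb E|Q_l-\mathbb EQ_l|=O(N^{-1/4})$.

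Two conditionally independent increments of $v_l$ have $\Sigma$-inner products $O(N^{-1/2})$ in $L^2$ with each other and with $v_{l-1}$, by (25). Put $\zeta_l=h^Hv_l$. Computing the first two moments of bounded test functions shows that the law of $\zeta_l-\zeta_{l-1}$, given $(H,h,y_{l-1})$, approaches $\mathcal{CN}(0,\mu_l\kappa_l)$ in probability.

*The quadratic term.* For fixed $x\in\mathbb C$, write

$$D_l(y_l)-D_l(y_l-hx)=2\operatorname{Re}(\bar\zeta_lx)-r_l,\qquad 0\le r_l\le C\|h\|^2.$$

The Poincaré inequality gives $\operatorname{Var}_hr_l=O(1/N)$. We show that $r_l$ also concentrates under $\mathbb E_l$.

The conditional density of $y_l$ is $e^{-V}$, where $V$ is $D_l/\mu_l$ plus a quadratic. It is convex with bounded Hessian. In real coordinates, integration by parts gives

$$\mathbb E_l\big(\nabla V^T\Sigma\nabla V-\operatorname{tr}\Sigma\nabla^2V\big)^2=\mathbb E_l\big[\operatorname{tr}(\Sigma\nabla^2V)^2+\nabla V^T\Sigma\,\nabla^2V\,\Sigma\nabla V\big]=O(1/N),$$

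with mollification if needed. The heat equation then yields

$$\|\mathbb E_he^{-V(\cdot-hx)}-e^{-V}\|_1=O(N^{-1/2}).$$

Expanding $V(y_l-hx)$ as above shows that its remainder is $|x|^2(\bar\partial V)^H\Sigma\,\bar\partial V+o(1)$ in probability. This quantity concentrates under $\mathbb E_l$, by the preceding conjugate argument applied to $V$ alone. Hence so does $r_l$. Now (24), with $e=hx$, gives $r_l=r_{l-1}+\kappa_l|x|^2+o(1)$ in probability. The required uniform integrability follows from (25).

Adding the antenna lowers $D_L$ by

$$\max_{|x|^2\le P_j}\{D_L(y_L)-D_L(y_L-hx)\}=\Phi_L(\zeta_L)+o(1),$$

where convergence is uniform in $x$ by concavity. The decrease lies between $0$ and $C|\zeta_L|$. Thus (25) lets us pass to the limit through each integral in (7), which produces exactly (2). All estimates are uniform on the stated set. $\square$

**Lemma 3.** *Let $Y=\xi_1+\dots+\xi_{L+1}+Z$ be scalar, and let $V_{l-1}$ be a function of $V_l$. Suppose $Z\sim\mathcal{CN}(0,\sigma_k^2)$ is independent of all other variables. Give $\xi_1,\dots,\xi_L$ independent reference laws $\mathcal{CN}(0,\mu_la_l)$, and put $\chi_l=\sum_{n>l}a_n$. Then*

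$$\sum_{l\ge l(k)}\Delta_l\big[I(V_l;Y)-\mathsf K(\xi_1,\dots,\xi_l|V_l)\big]-\frac{\mathbb E|\xi_{L+1}|^2}{a_{L+1}}\le c_k(\chi).$$

*Proof:* Merge the first $l(k)$ levels, so that $l(k)=1$, and let $W_l=(V_l,\xi_1,\dots,\xi_l)$. Summation by parts and the chain rule bound the left side by

$$\mu_1h(Y-\xi_1)-\sum_l\Delta_lh(Y|W_l)+\sum_{l=2}^L\mu_l\big[h(\xi_l|Y,W_{l-1})-\log(\pi\mu_la_l)\big]-\sum_{l=2}^{L+1}\frac{\mathbb E|\xi_l|^2}{a_l}. \tag{26}$$

We compare this with a Gaussian model by matching estimation errors, as in [19]. Let $X=(\xi_2,\dots,\xi_{L+1})$, let $S$ be its coordinate sum, and put $A_0=\mathbb EXX^H$. Let $A_l$ be the covariance of a Gaussian vector whose error matrix, given its coordinate sum plus $Z$, equals the MMSE matrix of $X$ given $(Y,W_l)$. The map from error matrix to covariance is $E\mapsto(E^{-1}-\mathbf{11}^H/\sigma_k^2)^{-1}$, extended by continuity. It is increasing, so $A_0\succeq A_1\succeq\dots\succeq A_L$.

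Consider independent Gaussian layers with covariances $A_{l-1}-A_l$ and a remainder with covariance $A_L$, where $W_l$ reveals the first $l$ layers. The entropies with positive sign in (26) are at most their values in this model. Those with negative sign are at least their values in it, by Stam's inequality:

$$h(Y|W_l)\ge\log\frac{\pi e\,\sigma_k^4}{\sigma_k^2-\operatorname{mmse}(S|Y,W_l)}.$$

Layer $l$ has no component in $\xi_n$ for $n<l$. Let $n_l$ be the variance of its $\xi_l$ component. Write its coordinate sum as $t_l$ times that component plus an independent part of variance $p_l$. Put $N_l=\sigma_k^2+\mathbf1^HA_l\mathbf1$, so that $N_{l-1}=N_l+p_l+|t_l|^2n_l$. By Cauchy–Schwarz, (26) is at most

$$\sum_{l=1}^L\Big[\mu_l\log\Big(1+\frac{p_l}{N_l}\Big)-\frac{p_l}{\chi_l}\Big]+\sum_{l=2}^L\Big[\mu_l\log\frac{e\,n_l}{\mu_la_l}-\frac{n_l}{a_l}-\frac{n_l|1-t_l|^2}{\chi_l}\Big]. \tag{27}$$

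Define $g_l(\lambda)=\sum_{n<l}\Delta_n\log(1+\lambda\chi_n)+\mu_l\log(1+\lambda\chi_l)$. We claim that the terms of (27) up to level $l$ total at most $g_l(\lambda)-\lambda N_l$ for some $\lambda\ge0$. For $l=1$, take $\lambda=p_1/(\chi_1N_1)$.

For the induction step, maximize the second bracket minus $\lambda|t_l|^2n_l$ over $(t_l,n_l)$. The result is

$$\mu_l\log\frac{1+\lambda\chi_l}{1+\lambda\chi_{l-1}}=g_l(\lambda)-g_{l-1}(\lambda).$$

The first bracket and the term $-\lambda p_l$ are then absorbed by replacing $\lambda$ with the number $\lambda'\ge\lambda$ given by $1+\lambda'\chi_l=(1+\lambda\chi_l)(1+p_l/N_l)$. Since $N_L\ge\sigma_k^2$, the lemma follows. $\square$

The last lemma is a form of Panchenko's synchronization theorem [17].

**Lemma 4.** *Fix $\delta>0$, $C_*<\infty$ and a number of blocks. On any product of that many real unit spheres, of total dimension $d$, there is a random function $p$ with the following properties. It is Gaussian given a sequence $\omega$ of uniform variables. The suprema of $p$ and of its first two derivatives are $O(\sqrt d)$ in $L^2$.*

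*Let $\nu$ be any random finite measure, independent of $p$, such that $\operatorname{Var}\log\int e^\phi d\nu\le C_*$ for all bounded $\phi$. Draw $z,z'$ independently from the normalization of $e^p\nu$, and let $R^a=z^a\cdot z'^a$ for each block $a$. Then:*

*(i) $\mathbb E|z^a\cdot Jz'^a|\le\delta$ for every antisymmetric contraction $J$.*

*(ii) If $\tilde R$ is an independent copy of $R$ given $\omega$, then $\mathbb E\big[(R^a-\tilde R^a)(R^b-\tilde R^b)\big]_-\le\delta$ for all $a,b$.*

*Proof:* On one sphere, consider $s\sum_{r\ge1}2^{-r}\omega_rg_r(z)$, where the $g_r$ are independent Gaussian polynomials with covariance $(z\cdot z')^r$. Standard Gaussian tensor norm bounds give the stated suprema.

Let $R_{lm}$ be the overlap of samples $l$ and $m$. For every continuous $\phi$ and every function $|f|\le1$ of the first $n$ samples, the Ghirlanda–Guerra identity

$$\mathbb Ef\phi(R_{1,n+1})=\frac1n\mathbb Ef\,\mathbb E\phi(R_{12})+\frac1n\sum_{l=2}^n\mathbb Ef\phi(R_{1l}) \tag{28}$$

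holds conditionally on $\omega$, with a mean error that tends to zero uniformly as $s\to\infty$ [15, Thm. 2]. That theorem is stated for fixed $\nu$. Its proof uses this only to bound the fluctuation of the log partition function by $O(s)$, which our variance assumption also ensures.

Take $p$ to be the sum of $M$ independent such functions, evaluated at $(\sqrt{c_a}z^a)_a$ for the first $M$ rational probability vectors $c$. Suppose the lemma fails for all $M$ and $s$. Let $M\to\infty$, with $s\to\infty$ sufficiently fast. Select values of $\omega$ along which the failure persists and the errors in (28) vanish for all polynomial tests.

A subsequential limit array then satisfies (28) for every $\sum_ac_aR^a$, and hence for the vector $R$. The test function $f$ may also depend on $A_{lm}=z_l^a\cdot Jz_m^a$. By [16], an exchangeable Gram array satisfying (28) is ultrametric: $R_{23}\ge\min(R_{12},R_{13})$ almost surely.

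For (ii), suppose the support of $(R^a,R^b)$ contains $(r,t)$ and $(r',t')$ with $r<r'$ and $t>t'$. By (28), $R_{12}$ and $R_{13}$ are near these two points with positive probability. Ultrametricity of each coordinate puts $R_{23}$ near $(r,t')$. This violates ultrametricity of $R^a+R^b$. So the quantity in (ii) vanishes in the limit.

For (i), let $\zeta$ be the law of $R^a_{12}$, and take $I=[q,q+t)$ with $\zeta(I)>0$. Let $E_n$ be the event that all overlaps between distinct samples among the first $n$ lie in $I$. On $E_n$, ultrametricity and (28) show that the conditional probability of $E_{n+1}$ is the positive constant

$$\frac{\zeta[q,1]+n-1}n-\zeta[q+t,1].$$

Therefore $\mathbb E[A_{12}^2|E_n]=\mathbb E[A_{12}^2|E_2]$.

On $E_n$, the second eigenvalue of the Gram matrix is at most $2+nt$. An antisymmetric form vanishes on the top rank-one part of any set of vectors. Hence $\sum_{l,m\le n}A_{lm}^2\le4n(2+nt)$. Exchangeability and $n\to\infty$ give $\mathbb E[A_{12}^2|E_2]\le4t$. Summing over intervals and letting $t\to0$ gives $A_{12}=0$. Both conclusions hold in the limit, a contradiction. $\square$
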